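# The Capacity of a Robust Bayes Pseudo-Posterior: Exact Consistency Thresholds for Regression and Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $R^{(\alpha)}$-posterior, built from the density power divergence, is known to be consistent for bounded regression designs and for some stationary time series. This paper asks whether more informative data can destroy its consistency. They can, even when the model is correct and there are no outliers. The $R^{(\alpha)}$-posterior has an explicit capacity of $C_\alpha$ nats per observation, and it discards data that carry information faster than that. For normal regression with $p=o(n)$ covariates, we find a necessary and sufficient condition on the design for exponential consistency. For standard designs the error jumps from zero to its largest possible value at $p=2C_\alpha n/\log n$. For a non-degenerate autoregression with known variance, consistency holds exactly when the Mahler measure of the characteristic polynomial is at most $e^{C_\alpha}$. Beyond that value the pseudo-posterior converges to a distribution equivalent to the prior.

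## 1 Introduction

A few outliers can dominate a Bayesian analysis. A common remedy replaces the log-likelihood by a criterion to which each observation contributes a bounded amount. Ghosh and Basu [1] did this with the density power divergence (DPD) of [2] and called the result the $R^{(\alpha)}$-posterior. Ghosh, Majumder and Basu [3] extended it to non-homogeneous and dependent data. On clean data it is expected to behave like the ordinary posterior, apart from some loss of efficiency.

The available theory supports this expectation when information accumulates slowly. For normal regression in fixed dimension, [3, Theorems 5.3 and 5.4] give exponential consistency for bounded, well-conditioned designs. A Bernstein–von Mises theorem under the same conditions is in [4]. Time series are formulated in [3, Example 2.3] and left for later study. Lee and Song [5] have recently treated stationary, conditionally heteroscedastic series.

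General sufficient conditions for consistency of loss-based posteriors are given in [6, 7, 8]. They work from a limiting average loss or from a sub-exponential bound on prior mass. Neither helps near the thresholds found here, where the well-fitting parameters have exponentially small prior mass on both sides. In an explosive autoregression the average loss even has the same limit at almost every coefficient vector.

For the ordinary posterior, larger covariates and explosive roots make estimation easier. One might therefore take boundedness and stationarity to be conveniences of proof. We ask whether they are: *how informative may correctly modelled data be before the $R^{(\alpha)}$-posterior stops learning from them?*

### 1.1 Background: the $R^{(\alpha)}$-posterior in normal linear models

Let $X_i=t_i^T\beta_0+\xi_i$, where $t_i\in\mathbb R^p$ and the $\xi_i$ are IID $N(0,\sigma_0^2)$. Write $\theta=(\beta,\sigma)$ and $\delta=\beta-\beta_0$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Fix $\alpha>0$ and put
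$$\rho_\sigma=\frac{\phi_\sigma^\alpha}{\alpha},\qquad b(\sigma)=\frac1{1+\alpha}\int\phi_\sigma^{1+\alpha}.$$
Up to an additive constant, the $\alpha$-likelihood of [3] is
$$\ell_n(\theta)=\sum_{i=1}^n\rho_\sigma(\xi_i-t_i^T\delta)-nb(\sigma).$$
For a prior $\pi$, the $R^{(\alpha)}$-posterior is
$$\pi_n^{(\alpha)}(A)=\frac{Z_n(A)}{Z_n},\qquad Z_n(A)=\int_Ae^{\ell_n}d\pi,\qquad Z_n=Z_n(\Theta).$$
Thus $Z_n$ is the unnormalized $R^{(\alpha)}$-marginal. A maximizer of $\ell_n$ is a minimum DPD estimator (MDPDE).

### 1.2 The Contribution of This Paper

- We evaluate the $R^{(\alpha)}$-marginal to exponential order for every fixed design with $p=o(n)$, and identify the observations that the pseudo-posterior fits (Theorem 3.1).
- We replace the sufficient design conditions of [3] by one that is necessary and sufficient (Theorem 3.2).
- We locate an all-or-nothing transition at $p=2C_\alpha n/\log n$ (Theorem 4.1).
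- We find the exact threshold for autoregressions of any order, allowing stable, unit, explosive and repeated roots. For known variance the critical case is included (Theorems 5.1 and 5.2).
- We show that the one arithmetic condition imposed on the roots cannot be dropped. Without it even the MDPDE can be inconsistent (Proposition 5.3).

Two analogues should be credited. The sum of the logarithms of the unstable roots is the threshold in the data-rate theorems of control theory [9, 10], where the capacity belongs to a communication channel. An all-or-nothing transition is known in sparse regression [11], where every method fails on one side. Here the data suffice for consistent estimation, and the limit comes from the updating rule alone.

The proofs are collected in the Supplementary Material.

## 2 The Capacity of the $R^{(\alpha)}$-posterior

We use the following priors throughout. They include the conjugate priors of [3].

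**Assumption (P).** The prior $\nu$ of $\sigma$ is a probability measure whose support $\Sigma$ is either $\{\sigma_0\}$ (*known variance*) or $(0,\infty)$ (*unknown variance*). Given $\sigma$, we have $\beta\sim N_p(\mu,\tau(\sigma)^2I)$, with $\tau$ positive and continuous. Neither $\nu$ nor $\tau$ depends on $n$, and $|\mu-\beta_0|^2=o(n)$.

In particular, the prior may be centred at the truth.

If $Y\sim N(u,v\sigma_0^2)$, a Gaussian integral gives
$$E\rho_\sigma(Y)=c(\sigma,v)\exp\Big\{-\frac{\alpha u^2}{2(\sigma^2+\alpha v\sigma_0^2)}\Big\},\qquad c(\sigma,v)=\frac{\rho_\sigma(0)\,\sigma}{\sqrt{\sigma^2+\alpha v\sigma_0^2}}.\tag{1}$$
Put $c(\sigma)=c(\sigma,1)$, $m_\sigma(u)=E\rho_\sigma(\xi_1-u)$, and
$$\Psi(s)=\sup_{\sigma\in\Sigma}\{s\,c(\sigma)-b(\sigma)\},\qquad 0\le s\le1.$$
This is the best value of $\ell_n/n$ when a fraction $s$ of the data is fitted and the rest is treated as outlying. The DPD between distinct densities is positive, so $c-b$ has its unique maximum at $\sigma_0$. That maximum is $c(\sigma_0)/(1+\alpha)$.

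**Definition 2.1.** The *capacity* is
$$C_\alpha=\Psi(1)-\Psi(0)=\frac{(2\pi\sigma_0^2)^{-\alpha/2}}{\alpha}\times\begin{cases}(1+\alpha)^{-1/2}&\text{for known variance},\\(1+\alpha)^{-3/2}&\text{for unknown variance}.\end{cases}$$

The function $\Psi$ is a finite-valued supremum of increasing affine functions on $[0,1]$. It is therefore non-decreasing, convex and continuous, and
$$\Psi(s)\le\Psi(0)+sC_\alpha.\tag{2}$$

**Definition 2.2.** A sequence of posterior probabilities is *exponentially small* if, for some $r>0$, it is almost surely below $e^{-nr}$ for all large $n$.

**Remark 2.1.** In [3, Remark 2.1] the $R^{(\alpha)}$-posterior is rewritten as an ordinary posterior for a modified model, provided $e^{\ell_n}$ is integrable in the data. Here $e^{\ell_n}\ge e^{-nb(\sigma)}$, so that integral is infinite. The same lower bound causes the finite capacity. Giving up an observation has a bounded cost, whereas fitting it can require an arbitrarily small set of parameters.

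## 3 Exponential Convergence under Arbitrary Fixed Designs

Let $t_1,\dots,t_n$ be non-random. They may change with $n$, and we assume only that $1\le p=o(n)$. Let $g_i$ and $f_{i,\theta}$ be the true and model densities of $X_i$. As in [3], the error is
$$d_n(\theta)=\frac1n\sum_{i=1}^n\|g_i-f_{i,\theta}\|_1\in[0,2].$$
For $S\subseteq\{1,\dots,n\}$, define
$$V_S=\sum_{i\in S}t_it_i^T,\qquad G(S)=\tfrac12\log\det(I+V_S),\qquad F_n(S)=\Psi\Big(\frac{|S|}n\Big)-\frac{G(S)}n,$$
and let $F_n^*=\max_SF_n(S)$. For given $\sigma$, and up to $O(p)$, $G(S)$ is the Shannon information about $\beta$ in the observations $S$.

The observations *fitted* by $\beta$ are
$$T(\beta)=\{i:|t_i^T\delta|\le R_n\},\qquad R_n=(n/p)^{1/4}.$$

**Theorem 3.1.** For every design the following hold.

(a) Almost surely, $n^{-1}\log Z_n-F_n^*\to0$.

(b) For each $\varepsilon>0$ and compact $J\subseteq\Sigma$, the probability $\pi_n^{(\alpha)}\{\sigma\in J,\ F_n(T(\beta))\le F_n^*-\varepsilon\}$ is exponentially small.

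For known variance, the pseudo-posterior therefore fits a set that nearly maximizes $C_\alpha|S|-G(S)$. The exact design condition says that such a set must contain almost all the data.

**Assumption (D).** For every $\gamma\in(0,1]$,
$$\liminf_{n\to\infty}\Big\{F_n^*-\max_{|S|\le(1-\gamma)n}F_n(S)\Big\}>0.$$

**Theorem 3.2 (Exact condition for exponential consistency).** The following are equivalent.

(i) Assumption (D) holds.

(ii) For every $\varepsilon>0$, $\pi_n^{(\alpha)}(d_n\ge\varepsilon)$ is exponentially small.

(iii) For every $\varepsilon>0$ there is $r>0$ such that $P\{\pi_n^{(\alpha)}(d_n\ge\varepsilon)<e^{-nr}\}\to1$.

Statement (iii) is the $L_1$ conclusion of [3, Theorems 5.3 and 5.4]. By (2), Assumption (D) holds whenever $G(\{1,\dots,n\})=o(n)$. This covers all bounded designs of fixed dimension, with no eigenvalue condition.

The two procedures that the $R^{(\alpha)}$-posterior combines need no such assumption.

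**Proposition 3.3.** For every design, any estimator with $\ell_n(\hat\theta)\ge\ell_n(\theta_0)$, and so any MDPDE, satisfies $d_n(\hat\theta)\to0$ almost surely. For known variance, the ordinary posterior satisfies (ii) for every design.

**Example 3.1 [Partial rejection of clean data].** Take $p=1$, known variance, $C_\alpha<2$ and $t_i=e^{i^2/n}$. The minimum of $G(S)$ over $|S|=sn$ is $s^2n+O(\log n)$, and $C_\alpha s-s^2$ is maximized at $s=C_\alpha/2$. By Theorem 3.1, the pseudo-posterior treats a limiting fraction $1-C_\alpha/2$ of the observations as gross outliers, although there are none. $\square$

## 4 Application (I): Regression with Many Covariates

Consider designs with the following two properties.

- **(H1)** $\sum_i|t_i|^2=O(np)$.
- **(H2)** For each $\gamma>0$ there is $a_\gamma>0$ such that, for large $n$, $\lambda_{\min}(V_S)\ge a_\gamma n$ whenever $|S|\ge\gamma n$.

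Both hold almost surely if the entries of the design are IID $N(0,1)$, as checked in Section B.

**Theorem 4.1.** Assume (H1), (H2), $p=o(n)$ and $(p\log n)/n\to\kappa\in[0,\infty]$.

(a) If $\kappa<2C_\alpha$, then $\pi_n^{(\alpha)}(d_n\ge\varepsilon)$ is exponentially small for each $\varepsilon>0$.

(b) If $\kappa>2C_\alpha$, then $\pi_n^{(\alpha)}(d_n\le2-\varepsilon)$ is exponentially small for each $\varepsilon>0$. For unknown variance, so is $\pi_n^{(\alpha)}(\sigma\le\sigma_2)$ for each $\sigma_2<\infty$.

## 5 Application (II): Autoregressive Models

Now fix $p$, the prior and the initial values $X_0,\dots,X_{1-p}$. Put $t_i=(X_{i-1},\dots,X_{i-p})^T$. Then $\ell_n$ is the time series $\alpha$-likelihood of [3].

Let $\lambda_1,\dots,\lambda_p$ be the roots of $z^p-\beta_{01}z^{p-1}-\dots-\beta_{0p}$. The logarithm of the Mahler measure of this polynomial is
$$H=\sum_{j=1}^p\log\max(1,|\lambda_j|).$$

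**Assumption (N).** No ratio of two distinct roots of modulus greater than one is a root of unity.

This is the usual non-degeneracy condition for linear recurrences, applied only to the explosive roots. It holds for every first-order model, for every non-explosive model, and for Lebesgue-almost every $\beta_0$.

**Theorem 5.1 (Known variance).** Assume (N) and let $\varepsilon>0$.

(a) If $H<C_\alpha$, then $\pi_n^{(\alpha)}(|\beta-\beta_0|\ge\varepsilon)$ is exponentially small.

(b) If $H=C_\alpha$, then almost surely this probability tends to zero, but its logarithm is $o(n)$.

(c) If $H>C_\alpha$, then almost surely $\pi_n^{(\alpha)}$ converges in total variation to a random probability measure equivalent to the prior.

**Theorem 5.2 (Unknown variance and the MDPDE).** Assume (N).

(a) If the variance is unknown and $H<C_\alpha$, then $\pi_n^{(\alpha)}(|\theta-\theta_0|\ge\varepsilon)$ is exponentially small for each $\varepsilon>0$.

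(b) If the variance is unknown and $H>C_\alpha$, then $\pi_n^{(\alpha)}(\sigma\le\sigma_2)$ is exponentially small for each $\sigma_2<\infty$.

(c) For known or unknown variance and every $H$, any estimator with $\ell_n(\hat\theta)\ge\ell_n(\theta_0)$ is strongly consistent.

For comparison, Lai and Wei [12] proved that least squares is strongly consistent whatever the roots, and that $\liminf n^{-1}\lambda_{\min}(\sum_it_it_i^T)>0$ almost surely. For known variance, the ordinary posterior is thus normal with mean tending to $\beta_0$ and covariance $O(1/n)$. In Theorem 5.1(c), by contrast, the posterior of no non-trivial linear function of $\beta$ concentrates.

Without (N), a parameter can cancel the explosive growth in some seasons and abandon the others.

**Proposition 5.3.** Let $X_i=aX_{i-p}+\xi_i$ with $a>1$ and $p\ge2$, so that $H=\log a$. Fit the full model of order $p$ with known variance, and put
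$$C'=C_\alpha\sqrt{\frac{1+\alpha}{1+\alpha a^{-2}}}>C_\alpha.$$

(a) Suppose $(1-1/p)(C'-H)>\max(C_\alpha-H,0)$. Then, for some $\varepsilon>0$, $\pi_n^{(\alpha)}(|\beta-\beta_0|\le\varepsilon)\to0$ with positive probability.

(b) Suppose $(1-1/p)C'>C_\alpha$. Then, for some $\varepsilon>0$, with positive probability no MDPDE lies within $\varepsilon$ of $\beta_0$ for any large $n$.

If $H<C_\alpha$, both hypotheses hold for all large $p$. The cause is that an explosive series with its growth removed depends on future errors. The same dependence makes least squares inconsistent in vector autoregressions with common explosive roots [13].

## 6 Practical Aspects

The capacity tends to infinity as $\alpha\downarrow0$ and is proportional to $\sigma_0^{-\alpha}$. Since $H$ does not depend on the unit of measurement, changing the unit can change whether the pseudo-posterior is consistent.

The table gives the critical value $e^{C_\alpha}$ of $|\beta_0|$ for a first-order autoregression with unknown variance.

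| | $\alpha=0.25$ | $\alpha=0.5$ | $\alpha=1$ |
|---|---|---|---|
| $\sigma_0=1$ | 9.72 | 1.99 | 1.15 |
| $\sigma_0=100$ | 2.05 | 1.07 | 1.0014 |

For $\alpha=0.5$, the value suggested in [3], and $\sigma_0=100$ with unknown variance, the transition of Theorem 4.1 lies at $p\approx0.14\,n/\log n$.

In [3, Section 7.2], $\alpha$ is tuned through the asymptotic error of the MDPDE. The MDPDE stays consistent across the thresholds above, so the capacity needs a separate check.

## 7 Concluding Remark

One constant, the gain in $\alpha$-likelihood per fitted observation, governs consistency for fixed designs, growing dimension and explosive series. Our results concern normal errors and conditionally normal priors. We have not settled ordinary consistency at $\kappa=2C_\alpha$, the case $H=C_\alpha$ with unknown variance, or the exact threshold when (N) fails.

# Supplementary Material

Below, $J$ is a compact subset of $\Sigma$. The letter $K$ denotes finite constants that may depend on $J$ and on the sample path. Bounds involving the data hold almost surely for all large $n$. Error terms are uniform in the parameters and sets concerned.

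## A Proofs of the Results of Section 3

### A.1 Preliminary bounds

Put $w_\sigma(u)=\rho_\sigma(u)/\rho_\sigma(0)=e^{-\alpha u^2/(2\sigma^2)}$.

**Lemma A.1.** The set $T(\beta)$ takes $e^{o(n)}$ values, and
$$\sup_{\delta\in\mathbb R^p,\ \sigma>0}\Big|\sum_i\{w_\sigma(\xi_i-t_i^T\delta)-Ew_\sigma(\xi_i-t_i^T\delta)\}\Big|=o(n).$$

*Proof.* By Sauer's lemma, half-spaces cut at most $\{en/(p+2)\}^{p+2}=e^{o(n)}$ subsets from $n$ points of $\mathbb R^{p+1}$. Slabs are intersections of two half-spaces, so they also cut $e^{o(n)}$ subsets. This gives the first claim.

Let $D_n$ be the supremum, over $\delta$ and $r$, of the absolute deviation of $\#\{i:|\xi_i-t_i^T\delta|\le r\}$ from its mean. Symmetrization and the maximal inequality for $e^{o(n)}$ Rademacher sums give $ED_n=o(n)$. The bounded differences inequality gives $P(D_n>ED_n+n^{2/3})\le e^{-2n^{1/3}}$. Hence $D_n=o(n)$ almost surely. Each $w_\sigma$ is a probability mixture of the indicators $1\{|u|\le r\}$, which gives the second claim. $\square$

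Consequently,
$$\ell_n(\theta)=\sum_im_\sigma(t_i^T\delta)-nb(\sigma)+o(n)\quad\text{on }\mathbb R^p\times J.\tag{3}$$

For unknown variance we must also control extreme values of $\sigma$. Note that $b(\sigma)=b_0\rho_\sigma(0)$ with $b_0=\alpha(1+\alpha)^{-3/2}$. Choose $\sigma_1$ so that $\sigma_1(\sigma_1^2+\alpha\sigma_0^2)^{-1/2}<b_0/2$. For $\sigma\le\sigma_1$ we have $w_\sigma\le w_{\sigma_1}$, so (1) and Lemma A.1 give $\sum_iw_\sigma(\xi_i-t_i^T\delta)\le b_0n/2$. Hence, for all $\beta$ and any $\sigma_2$,
$$\ell_n\le-nb(\sigma_1)/2\quad\text{if }\sigma\le\sigma_1,\qquad\quad\ell_n\le n\rho_{\sigma_2}(0)\quad\text{if }\sigma\ge\sigma_2.\tag{4}$$
Here $\rho_{\sigma_2}(0)\to0$ as $\sigma_2\to\infty$. It also follows that $Z_n<\infty$ for large $n$.

**Lemma A.2.** Uniformly in $S$ and $\sigma\in J$,
$$\pi(\delta^TV_S\delta\le2p\mid\sigma)\ge e^{-G(S)-o(n)},\qquad\pi(\delta^TV_S\delta\le nR_n^2\mid\sigma)\le e^{-G(S)+o(n)}.$$

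*Proof.* Write $V=V_S$ and $\tau=\tau(\sigma)$. The first event is symmetric in $\delta$. Its probability is therefore at least $e^{-|\mu-\beta_0|^2/(2\tau^2)}$ times its probability under $N(0,\tau^2I)$.

Tilt this centred law by $e^{-\delta^TV\delta/2}\le1$. The normalizing constant is $\det(I+\tau^2V)^{-1/2}=e^{-G(S)+O(p)}$. Under the tilted law $E\delta^TV\delta\le p$, so the event has tilted probability at least $1/2$. This proves the first bound.

For the second, Markov's inequality with $\lambda=p/n$ gives the upper bound
$$e^{pR_n^2/2}\det(I+\lambda\tau^2V)^{-1/2}\le e^{pR_n^2/2}\min(1,\lambda\tau^2)^{-p/2}e^{-G(S)}.$$
Both $pR_n^2=\sqrt{np}$ and $p\log(n/p)$ are $o(n)$. $\square$

### A.2 Proof of Theorem 3.1

*Upper bound.* With $T=T(\beta)$ and $s=|T|/n$, define
$$\Gamma_n(\theta)=\{F_n^*-F_n(T)\}+\{\Psi(s)-sc(\sigma)+b(\sigma)\}+\frac1n\sum_{i\in T}\{c(\sigma)-m_\sigma(t_i^T\delta)\}.$$
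Its three terms are non-negative and non-random. Since $R_n\to\infty$, the indices outside $T$ contribute $o(n)$ to (3). Thus
$$\ell_n(\theta)=nF_n^*-n\Gamma_n(\theta)+G(T)+o(n).$$
If $T(\beta)=S$, then $\delta^TV_S\delta\le nR_n^2$. Summing over the $e^{o(n)}$ values of $T$ and using Lemma A.2 gives
$$n^{-1}\log Z_n(A)\le F_n^*-\inf_A\Gamma_n+o(1)\qquad\text{for }A\subseteq\mathbb R^p\times J.\tag{5}$$

*Lower bound.* Fix $\eta>0$. By continuity of $\Psi$ and compactness of $[0,1]$, there is a finite family of compact sets of positive $\nu$-measure with the following property. For each $s$, some member $J_s$ satisfies $sc-b\ge\Psi(s)-\eta$ on $J_s$.

Put $B_S=\{\delta^TV_S\delta\le2p\}\times J_{|S|/n}$. We have $m_\sigma\ge0$ and $m_\sigma(u)\ge c(\sigma)-Ku^2$. Therefore Lemma A.2 and (3) give
$$\pi(B_S)\ge e^{-G(S)-o(n)},\qquad\ell_n\ge n\Psi(|S|/n)-n\eta-o(n)\quad\text{on }B_S.\tag{6}$$
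Taking $S$ to maximize $F_n$ and letting $\eta\downarrow0$ shows that $n^{-1}\log Z_n\ge F_n^*-o(1)$.

With (5), this proves (b), and it proves (a) for known variance. For unknown variance we have $F_n^*\ge F_n(\emptyset)=0$. Then (a) follows from (4) and (5) with $J=[\sigma_1,\sigma_2]$ on letting $\sigma_2\to\infty$. $\square$

### A.3 Proof of Theorem 3.2

*(i) implies (ii).* For unknown variance, (D) with $\gamma=1$ gives $\liminf F_n^*>0$. By (4) and Theorem 3.1(a), we may then restrict $\sigma$ to a compact set $J$. For known variance, take $J=\{\sigma_0\}$.

By (5), it suffices to show that $\Gamma_n(\theta_n)\to0$ implies $d_n(\theta_n)\to0$, along any subsequence of points in $\mathbb R^p\times J$. The first term of $\Gamma_n$ and (D) force $s\to1$. The second term then forces $\sigma\to\sigma_0$. The third shows that, for each $u>0$, the fraction of indices with $|t_i^T\delta|>u$ tends to zero. Hence $d_n(\theta_n)\to0$.

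*(ii) implies (iii).* This is immediate.

*(iii) implies (i).* Suppose (D) fails for some $\gamma$. Along a subsequence there are then sets $S$ with $|S|\le(1-\gamma)n$ and $F_n(S)=F_n^*-o(1)$.

The $L_1$ distance between $N(u,\sigma^2)$ and $N(0,\sigma_0^2)$ is bounded away from zero outside each neighbourhood of $(0,\sigma_0)$. By (3), we can therefore choose $\varepsilon>0$ so that
$$\ell_n\ge n\{\Psi(1)-\gamma C_\alpha/2\}-o(n)\quad\text{on }\{d_n<\varepsilon\}.\tag{7}$$
Take $r$ from (iii) and put $\eta=r/2$. Almost surely, the inequality in (iii) holds infinitely often along our subsequence. At those $n$, Theorem 3.1(a) and (6) give
$$\pi(B_S\cap\{d_n\ge\varepsilon\})\le e^{-nr}Z_n\,e^{-n\Psi(|S|/n)+nr/2+o(n)}=e^{-G(S)-nr/2+o(n)}.$$
Comparison with the first part of (6) shows that $\pi(d_n<\varepsilon)\ge e^{-G(S)-o(n)}$. Now (7), Theorem 3.1(a) and (2) yield
$$F_n^*\ge\Psi(1)-\frac{\gamma C_\alpha}2-\frac{G(S)}n-o(1)\ge F_n(S)+\frac{\gamma C_\alpha}2-o(1).$$
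This contradicts the choice of $S$. $\square$

### A.4 Proof of Proposition 3.3

We have $\ell_n(\theta_0)/n\to\Psi(1)>0$, so (4) confines $\hat\sigma$ to a compact set. By (3),
$$\frac1n\sum_im_{\hat\sigma}(t_i^T\hat\delta)-b(\hat\sigma)\to\Psi(1).$$
As in Section A.3, this forces $d_n(\hat\theta)\to0$.

For the second claim, let $D$ be the design matrix and $Q$ the projection onto its column space. Under the ordinary posterior, $D\delta$ is normal with covariance at most $\sigma_0^2Q$. The norm of its mean is at most
$$|Q(\xi_1,\dots,\xi_n)^T|+\frac{\sigma_0|\mu-\beta_0|}{2\tau(\sigma_0)}.$$
Since $\operatorname{rank}Q\le p=o(n)$, chi-square tail bounds show that this is $o(\sqrt n)$ almost surely. They also show that the posterior probability of $|D\delta|^2\ge\varepsilon n$ is exponentially small. Finally, $d_n\le|D\delta|/(\sigma_0\sqrt n)$. $\square$

## B Proofs of the Results of Section 4

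For IID normal entries, (H1) follows from chi-square tail bounds. The slab argument of Lemma A.1, applied to the $t_i$, shows that $\#\{i:|t_i^Tu|\le\gamma/4\}\le\gamma n/2$ for all unit vectors $u$. Thus (H2) holds with $a_\gamma=\gamma^3/32$.

### Proof of Theorem 4.1

The inequality of arithmetic and geometric means and (H1) give $G(S)\le\frac p2\log n+O(p)$ for all $S$. For each $\gamma>0$, (H2) gives $G(S)\ge\frac p2\log n-O(p)$ when $|S|\ge\gamma n$.

(a) The full index set gives $F_n^*\ge\Psi(1)-\kappa/2-o(1)$. Choose $\gamma'>0$ with $\gamma'C_\alpha<C_\alpha-\kappa/2$. For $|S|\le\gamma'n$, inequality (2) gives
$$F_n(S)\le\Psi(0)+\gamma'C_\alpha<\Psi(1)-\kappa/2.$$
For $\gamma'n\le|S|\le(1-\gamma)n$, it gives
$$F_n(S)\le\Psi(1)-\gamma C_\alpha-\kappa/2+o(1).$$
Hence (D) holds, and Theorem 3.2 applies.

(b) We have $F_n^*\ge\Psi(0)$. For each $\gamma>0$, therefore,
$$\liminf_n\min_{|S|\ge\gamma n}\{F_n^*-F_n(S)\}\ge\kappa/2-C_\alpha>0.\tag{8}$$
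For known variance, Theorem 3.1(b) shows that $|T(\beta)|<\gamma n$ outside a set of exponentially small posterior probability. When $|T(\beta)|<\gamma n$ we have $d_n\ge2(1-\gamma)-o(1)$. Since $\gamma$ is arbitrary, the claim follows.

For unknown variance, take $J=[\sigma_1,\sigma_2]$ and choose $\gamma$ with $\min_J(b-\gamma c)>0$. If $|T(\beta)|<\gamma n$, the second term of $\Gamma_n$ is at least this minimum. Otherwise (8) bounds the first term away from zero. Since $Z_n\ge e^{-o(n)}$, (4) and (5) show that $\pi_n^{(\alpha)}(\sigma\le\sigma_2)$ is exponentially small. For large $\sigma_2$, the condition $\sigma>\sigma_2$ implies $d_n>2-\varepsilon$. $\square$

## C Proofs of the Results of Section 5

The regressors now depend on the errors, so Lemma A.1 does not apply. Lemma C.1 takes its place.

### C.1 The explosive component

We use the standard decomposition by the moduli of the roots, as in [12]. Let $\Phi$ be the companion matrix, so that $t_{i+1}=\Phi t_i+\xi_ie_1$. The vectors $e_1,\Phi e_1,\dots,\Phi^{p-1}e_1$ form a basis.

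Split $\mathbb R^p=E_u\oplus E_s$ into the invariant subspaces for $|\lambda|>1$ and $|\lambda|\le1$, with projections $P_u$ and $P_s$. Put $U=\Phi|_{E_u}$ and $p_u=\dim E_u$, so that $|\det U|=e^H$. Then $t_i=U^iW+y_i+z_i$, where
$$W=U^{-1}P_ut_1+\sum_{j\ge1}U^{-1-j}P_ue_1\,\xi_j,\qquad y_i=-\sum_{j\ge i}U^{i-1-j}P_ue_1\,\xi_j,\qquad z_i=P_st_i.$$
The vector $P_ue_1$ is cyclic for $U$, so $W$ is a non-degenerate normal vector in $E_u$. The sequence $y_i$ is stationary and normal, and $\|\Phi^jP_s\|\le K(1+j)^{p-1}$. Hence
$$\max_{i\le n}(|\xi_i|+|y_i|+|z_i|)\le n^{p+1}.\tag{9}$$

Let $\delta_u$ and $\delta_s$ be the restrictions of the functional $x\mapsto\delta^Tx$ to $E_u$ and $E_s$. Choose a norm on $E_u^*$ and $\varrho>1$ such that $\|\omega U\|\ge\varrho\|\omega\|$ for all $\omega\in E_u^*$. Define
$$N_i(\delta)=\|\delta_uU^i\|,\qquad k_n(\delta)=\#\{1\le i\le n:N_i(\delta)\le1\},\qquad v(\delta)=\sum_{j=0}^{p-1}(\delta^TP_s\Phi^je_1)^2.$$
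If $p_u=0$, then $k_n=n$.

The quantity $v(\delta)$ is comparable to $|\delta_s|^2$. So for each $\varepsilon>0$ there are non-random $k_\varepsilon<\infty$ and $v_\varepsilon>0$ such that
$$|\delta|\ge\varepsilon\quad\Longrightarrow\quad\sup_nk_n(\delta)\le k_\varepsilon\ \text{ or }\ v(\delta)\ge v_\varepsilon.\tag{10}$$
The set $\{\omega:\|\omega U^k\|\le1\}$ has volume proportional to $e^{-kH}$. Therefore
$$\pi(k_n(\delta)\ge k\mid\sigma)\le Ke^{-kH}\qquad\text{for }\sigma\in J.\tag{11}$$

**Lemma C.1.** Under (N), uniformly in $\delta\in\mathbb R^p$ and $\sigma\in J$,
$$\sum_{i\le n}\rho_\sigma(\xi_i-t_i^T\delta)\le k_n(\delta)\,c(\sigma,1+v(\delta))+o(n).$$

*Proof.* If $p_u=0$, inequality (12) below is trivial and we may start at Step 3.

*Step 1: cancellations are rare.* Fix $\eta>0$. By Szemerédi's theorem [14], there is $M$ such that every subset of $\{1,\dots,M\}$ with more than $\eta M$ elements contains an arithmetic progression of length $p_u$.

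The map $U$ has one Jordan block for each eigenvalue. By (N), so does $U^q$ for every $q\ge1$. Thus $\det(x,U^qx,\dots,U^{(p_u-1)q}x)$ is a non-zero polynomial in $x$, and almost surely it does not vanish at $W$. Hence there is a random $\zeta>0$ such that
$$\max_{0\le j<p_u}|\omega U^{jq}W|\ge\zeta\|\omega\|\qquad\text{for all }\omega\in E_u^*\text{ and }q\le M.$$
Consider a block of $M$ consecutive indices starting at $i_0$. At most $\eta M$ of them satisfy $|\delta^TU^iW|<\zeta N_{i_0}(\delta)$. Otherwise these indices contain a progression starting at some $i\ge i_0$, and $\omega=\delta_uU^i$ violates the last display.

*Step 2: removing the explosive part.* Let $|\delta|\le n$ and $h\in[0,1]$. Put $k=k_n(\delta)$ and $l=\lceil(p+3)\log n/\log\varrho\rceil$.

For $k+l<i\le n$ we have $N_i(\delta)\ge n^{p+3}$. By Step 1 and (9), all but $\eta n+M$ of these indices satisfy
$$|h\xi_i-t_i^T\delta|\ge\zeta n^{p+3}-n^{p+2}.$$
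For $1\le i\le k-l$ we have $\|\delta_u\|\le N_i(\delta)\le n^{-p-3}$, and so $t_i^T\delta=z_i^T\delta+o(1)$. Only $O(\log n)$ indices remain. Since $\eta$ is arbitrary,
$$\sum_{i\le n}\rho_\sigma(h\xi_i-t_i^T\delta)\le\sum_{i\le k}\rho_\sigma(h\xi_i-z_i^T\delta)+o(n).\tag{12}$$

*Step 3: the remaining sum.* Let $i>p$. Given $\xi_1,\dots,\xi_{i-p-1}$, the variable $h\xi_i-z_i^T\delta$ is normal with variance $\sigma_0^2(h^2+v(\delta))$. By (1), the conditional mean of its image under $\rho_\sigma$ is at most $c(\sigma,h^2+v(\delta))$.

Apply Azuma's inequality on each residue class modulo $p+1$. For fixed $k\le n$, $h$, $\delta$ and $\sigma$, it gives
$$\sum_{i\le k}\rho_\sigma(h\xi_i-z_i^T\delta)\le k\,c(\sigma,h^2+v(\delta))+n^{2/3},$$
except with probability $O(e^{-rn^{1/3}})$ for some $r>0$.

Take a union bound over $k$ and over a grid of mesh $n^{-p-3}$ in $[0,1]\times\{|\delta|\le n\}\times J$. The grid has polynomial size, so the Borel–Cantelli lemma applies. By (9) and Lipschitz continuity, the bound extends off the grid with error $o(n)$. Together with (12), this gives
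$$\sum_{i\le n}\rho_\sigma(h\xi_i-t_i^T\delta)\le k_n(\delta)\,c(\sigma,h^2+v(\delta))+o(n)\qquad\text{for }|\delta|\le n.\tag{13}$$
Taking $h=1$ proves the lemma for $|\delta|\le n$.

*Step 4: large $\delta$.* If $|\delta|>n$, put $h=n/|\delta|$ and $\delta'=h\delta$. Since $\rho_\sigma(u)\le\rho_\sigma(hu)$, the sum in the lemma is at most the right side of (13) evaluated at $\delta'$. If $\|\delta'_u\|>1$, then $k_n(\delta')=0$. Otherwise $v(\delta')\ge n^2/K$. In both cases that right side is $o(n)$. $\square$

Applied at $\sigma_1$, Lemma C.1 shows that (4) remains valid. Splitting according to the value of $k_n$ and using (11) gives, for $A\subseteq\mathbb R^p\times J$,
$$\frac1n\log Z_n(A)\le\sup_A\Big[\frac{k_n(\delta)}n\{c(\sigma,1+v(\delta))-H\}-b(\sigma)\Big]+o(1).\tag{14}$$

For a lower bound, let $B_n=\{N_n(\delta)\le n^{-p-2},\ |\delta_s|\le n^{-p-2}\}$. By (9), $\max_{i\le n}|t_i^T\delta|\le K/n$ on $B_n$. Thus, for $\sigma\in J$,
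$$\pi(B_n\mid\sigma)\ge e^{-nH-K\log n},\qquad\sum_{i\le n}\rho_\sigma(\xi_i-t_i^T\delta)\ge\sum_{i\le n}\rho_\sigma(\xi_i)-K\quad\text{on }B_n.\tag{15}$$
Use (15) with $\sigma$ near $\sigma_0$ and, separately, the bound $\ell_n\ge-nb(\sigma)$. These give
$$\liminf_nn^{-1}\log Z_n\ge\max\{\Psi(1)-H,\ \Psi(0)\}.\tag{16}$$

### C.2 Proofs of Theorems 5.1(a) and 5.2

Suppose $H<C_\alpha$, so that $\Psi(1)-H>\Psi(0)$. By (4) and (16), we may restrict $\sigma$ to a compact set $J$. Let $|\theta-\theta_0|\ge2\varepsilon$.

If $k_n(\delta)\le k_\varepsilon$, the bracket in (14) is at most $\Psi(0)+o(1)$. Otherwise, by (10), either $v(\delta)\ge v_\varepsilon$ or $|\sigma-\sigma_0|\ge\varepsilon$. Then
$$c(\sigma,1+v(\delta))-b(\sigma)\le\Psi(1)-r$$
for a fixed $r>0$. The bracket is affine in $k_n/n\in[0,1]$, so it is at most $\max\{\Psi(0),\Psi(1)-H-r\}$. Comparison with (16) proves Theorems 5.1(a) and 5.2(a).

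The same two cases, applied to Lemma C.1 directly and combined with (4), show that $\ell_n/n$ stays a fixed distance below $\Psi(1)$ on $\{|\theta-\theta_0|\ge2\varepsilon\}$. This holds for every $H$. Since $\ell_n(\theta_0)/n\to\Psi(1)$, Theorem 5.2(c) follows.

Now let the variance be unknown and $H>C_\alpha=\Psi(1)$. For $\sigma\in[\sigma_1,\sigma_2]$, the bracket in (14) is at most $\max\{-b(\sigma_2),\Psi(1)-H\}<0$. The range $\sigma\le\sigma_1$ is covered by (4), and (16) gives $Z_n\ge e^{-o(n)}$. This proves Theorem 5.2(b). $\square$

### C.3 Proof of Theorem 5.1(b) and (c)

Write $\rho=\rho_{\sigma_0}$ and $L_n(\delta)=\exp\sum_{i\le n}\rho(\xi_i-t_i^T\delta)$. Then $d\pi_n^{(\alpha)}\propto L_n\,d\pi$ and $1\le L_n\uparrow L_\infty$.

**Lemma C.2.** Let $0<\bar c<H$ and $k_0<\infty$. Suppose each $\delta\in A$ satisfies $c(\sigma_0,1+v(\delta))\le\bar c$ or $\sup_nk_n(\delta)\le k_0$. Then $\int_AL_\infty\,d\pi<\infty$ almost surely.

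*Proof.* Since $H>0$ and $W\ne0$, the norms $|t_j|$ grow at least geometrically. The slab $\{\delta:|\xi_j-t_j^T\delta|\le j\}$ therefore has prior mass at most $Ke^{-rj}$ for some $r>0$. So $\pi$-almost every $\delta$ lies in only finitely many of these slabs. Let $j(\delta)$ be the index of the last one, or $0$ if there is none.

On $A\cap\{j(\delta)=j,\ k_j(\delta)=k\}$, Lemma C.1 gives
$$\log L_\infty\le\log L_j+\sum_{i>j}\rho(i)\le\bar ck+K+o(j).$$
Put $\vartheta=1-\bar c/H\in(0,1)$. By (11), the prior mass of this set is at most
$$K\min(e^{-rj},e^{-kH})\le Ke^{-\vartheta rj-\bar ck}.$$
Summing over $0\le k\le j$ and then over $j$ bounds the integral by $K\sum_j(j+1)e^{-\vartheta rj+o(j)}<\infty$. $\square$

If $H>C_\alpha$, apply Lemma C.2 with $A=\mathbb R^p$ and $\bar c=C_\alpha$. By monotone convergence, $L_n\to L_\infty$ in $L_1(\pi)$. The limit is finite and at least one almost everywhere, which proves (c).

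If $H=C_\alpha$, take $A=\{|\delta|\ge\varepsilon\}$ and $\bar c=c(\sigma_0,1+v_\varepsilon)<H$. By (10) and Lemma C.2, $\int_AL_n\,d\pi$ stays bounded. By (15),
$$\log\int L_n\,d\pi\ge\sum_{i\le n}\{\rho(\xi_i)-C_\alpha\}-K\log n.$$
The summands are IID with mean zero and positive variance. By the law of the iterated logarithm, the right side has limit superior $+\infty$. The left side is non-decreasing, so it tends to $+\infty$. Thus $\pi_n^{(\alpha)}(A)\to0$.

Finally, (14) gives $\int L_n\,d\pi\le e^{o(n)}$. Hence $\pi_n^{(\alpha)}(A)\ge\pi(A)e^{-o(n)}$, which completes (b). $\square$

### C.4 Proof of Proposition 5.3

We keep the notation $\rho$ and $L_n$. In this proof $K_0$ denotes non-random constants that do not depend on $\varepsilon\in(0,1]$.

For $i>-p$, put $Y_i=-\sum_{j\ge1}a^{-j}\xi_{i+jp}$. This stationary sequence satisfies the same recursion as $X_i$. Hence $X_i=a^{i/p}W_i+Y_i$, where $W_i$ has period $p$ and $(W_1,\dots,W_p)$ is a non-degenerate normal vector. The residuals are
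$$X_i-t_i^T\beta=a^{i/p}\Lambda_i(\beta)+Y_i(\beta),$$
where
$$\Lambda_i(\beta)=W_i-\sum_{j=1}^p\beta_ja^{-j/p}W_{i-j},\qquad Y_i(\beta)=Y_i-\sum_{j=1}^p\beta_jY_{i-j}.$$
Here $\Lambda_i$ has period $p$, and $Y_i(\beta_0)=\xi_i$.

At $(W_1,\dots,W_p)=(0,\dots,0,1)$ we have $\Lambda_r=-\beta_ra^{-r/p}$ for $r<p$, and $\Lambda_p=1-\beta_p/a$. The determinant of the affine map $\beta\mapsto(\Lambda_1,\dots,\Lambda_p)$ is thus a non-zero polynomial in the $W_r$. So the map is almost surely invertible.

*Near the truth.* Let $|\delta|\le\varepsilon$. Let $k_r$ count the indices $1\le i\le n$ with $i\equiv r\pmod p$ and $a^{i/p}|\Lambda_r|\le1$. They form an initial segment of their residue class.

For all but $O(\log n)$ indices, $a^{i/p}|\Lambda_i|$ is below $1/n$ or above $n$. Also $\max_{i\le n}|Y_i|=O(\log n)$ and $|Y_i(\beta)-\xi_i|\le\varepsilon\sum_j|Y_{i-j}|$. The strong law and the ergodic theorem therefore give
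$$\log L_n\le C_\alpha\sum_rk_r+K_0\varepsilon n+o(n).\tag{17}$$
Since $|\Lambda_r|\le Ka^{-k_r}$, each value of $(k_1,\dots,k_p)$ has prior mass at most $K\exp(-H\sum_rk_r)$. Hence
$$\frac1n\log\int_{|\delta|\le\varepsilon}L_n\,d\pi\le\max(C_\alpha-H,0)+K_0\varepsilon+o(1).\tag{18}$$

*Near a wrong point.* Let $\beta^\circ=(0,\dots,0,1/a)^T$. The sequence $Y_i$ has variance $\sigma_0^2/(a^2-1)$ and correlation $1/a$ at lag $p$. So $Y_i(\beta^\circ)\sim N(0,\sigma_0^2/a^2)$, and (1) gives $E\rho(Y_i(\beta^\circ))=C'$.

With positive probability, $(W_1,\dots,W_p)$ is so close to $(0,\dots,0,1)$ that the linear system
$$\Lambda_1=\dots=\Lambda_{p-1}=0,\qquad\beta_p=1/a$$
is non-singular and its solution lies within $\varepsilon$ of $\beta^\circ$. On this event, consider the set
$$\{|\Lambda_r|\le a^{-n/p}/n\text{ for }r<p,\quad|\beta_p-1/a|\le1/n\}.$$
It shrinks to that solution and has prior mass $\exp\{-(1-1/p)nH-o(n)\}$. On this set, keep only the indices not divisible by $p$ and apply the ergodic theorem in each residue class. This gives
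$$\log L_n\ge(1-1/p)nC'-K_0\varepsilon n-o(n).\tag{19}$$
Consequently,
$$\frac1n\log\int L_n\,d\pi\ge(1-1/p)(C'-H)-K_0\varepsilon-o(1).$$
For small $\varepsilon$, comparison with (18) proves (a). Comparison of (19) with (17), where $\sum_rk_r\le n$, proves (b). $\square$
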